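# Nearest Neighbour Estimates of the Minimum Mean Squared Error for Gaussian Features: An Exact Condition for Strong Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the feature $\mathbf X$ of a regression problem is a non-constant Gaussian element of a separable Hilbert space. Let $\kappa$ be the supremum of the numbers of its covariance eigenvalues in the intervals $(2^{-j},2^{1-j}]$. We show that the nearest neighbour estimates of the minimum mean squared error $L^*$ due to Devroye, Ferrario, Györfi and Walk are strongly consistent for every square integrable label if and only if $\kappa<\infty$. For Brownian motion in $L_2[0,1]$ we construct $\{0,1\}$-valued labels with $L^*=0$ for which the estimates converge in probability to a limit arbitrarily close to 1. We also show that, for Gaussian features, the best constant in the cone covering inequality grows exponentially in $\kappa$, whatever the dimension.

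## 1 Introduction

Let the feature $\mathbf X$ take values in a separable real Hilbert space $\mathcal H$ and have distribution $\mu$. Let $Y$ be a real label with $\mathbf E\{Y^2\}<\infty$. With $m(\mathbf x)=\mathbf E\{Y\mid \mathbf X=\mathbf x\}$, the minimum mean squared error is
$$L^*=\mathbf E\{(Y-m(\mathbf X))^2\}=\mathbf E\{Y^2\}-\mathbf E\{m(\mathbf X)^2\}.$$
The data $Z_i=(\mathbf X_i,Y_i)$ are independent copies of $Z=(\mathbf X,Y)$. Write $Y_{n,i,1}$ for the label of the nearest neighbour of $\mathbf X_i$ among the other points of $\mathbf X_1,\dots,\mathbf X_n$.

Devroye, Ferrario, Györfi and Walk [3] proposed the estimates
$$\tilde L_n=\frac1n\sum_{i=1}^nY_i^2-\frac1n\sum_{i=1}^nY_iY_{n,i,1},\qquad \bar L_n=\frac1n\sum_{k=2}^n\tilde L_k,$$
and the recursive estimate
$$L_n'=\frac1n\sum_{i=1}^nY_i^2-\frac1n\sum_{i=2}^nY_iY_{i,i,1}.$$
For $\mathcal H=\mathbf R^d$, in the absence of ties, they proved that $\tilde L_n$ is strongly consistent for bounded $Y$, and that $\bar L_n$ and $L'_n$ are so for all square integrable $Y$. For the limit law of a related estimate in $\mathbf R^d$, see Devroye et al. [5].

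The dimension enters the proofs in [3] through the number $\gamma_d$ of cones of a fixed angle needed to cover $\mathbf R^d$, a device of Stone [15]. Let $S_{\mathbf x,r}$ be the closed ball with centre $\mathbf x$ and radius $r$, and put
$$p(\mathbf x,\mathbf z)=\mu(S_{\mathbf x,\|\mathbf x-\mathbf z\|}),\qquad 
\Gamma=\sup_{\mathbf z\in\operatorname{supp}\mu}\ \sup_{t>0}\frac{\mu\{\mathbf x:p(\mathbf x,\mathbf z)\le t\}}{t}\ \ge 1 .$$
In $\mathbf R^d$, the cone covering inequality says that $\Gamma\le\gamma_d$ (Devroye et al. [4]; Györfi et al. [8], Lemma 6.2). In infinite dimension there is no finite covering.

For Gaussian $\mu$ with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, the closest earlier work concerns differentiation of integrals. Preiss and Tišer [14] proved that averages over shrinking balls converge in measure if
$$\sup_i\lambda_{i+1}/\lambda_i<1, \tag{1}$$
and Tišer [16] obtained almost everywhere convergence under faster decay. Preiss [12] constructed a Gaussian measure for which the density theorem fails, and Preiss, Riss and Tišer [13] showed that it can fail uniformly. For the consequences of such results for weak consistency of nearest neighbour classification, see Cérou and Guyader [1] and Collins, Kumari and Pestov [2]. We know of no earlier necessary and sufficient condition on the eigenvalues, and of no proof that $\Gamma<\infty$ for an infinite-dimensional Gaussian measure.

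In this paper we determine the Gaussian features to which the consistency theorems of [3] extend. Put
$$\kappa_j=\#\{i:2^{-j}<\lambda_i\le2^{1-j}\},\qquad \kappa=\sup_{j\in\mathbf Z}\kappa_j .$$
For every non-constant Gaussian $\mathbf X$ we prove, with absolute constants $c,C>0$, that
$$c\,e^{\kappa/2000}\le\Gamma\le C\,e^{6\kappa}. \tag{2}$$
If $\kappa<\infty$, which is weaker than (1), all three estimates are strongly consistent for every square integrable label. If $\kappa=\infty$, all three fail, even in probability, for a noiseless binary label. The same condition characterizes $L_2$-consistency, for all square integrable labels, of the $k_n$-nearest neighbour regression estimate with nondecreasing $k_n\to\infty$ and $k_n/n\to0$.

For example, $\lambda_i=\exp(-i^\beta)$ gives consistency for all such labels exactly when $\beta\ge1$. Brownian motion does not give it.

## 2 Strong Universal Consistency

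In this section $\mu$ need not be Gaussian. We assume that
$$\|\mathbf X-\mathbf x\|\text{ has a continuous distribution function for each }\mathbf x\in\operatorname{supp}\mu. \tag{3}$$
Then there are a.s. no ties, and $p(\mathbf x,\mathbf X)$ is uniform on $[0,1]$. Every non-constant Gaussian element satisfies (3).

**Theorem 1.** *Assume (3), $\Gamma<\infty$ and $\mathbf E\{Y^2\}<\infty$. Then $\tilde L_n$, $\bar L_n$ and $L'_n$ converge to $L^*$ a.s.*

*Proof.* We use the Efron–Stein inequality [6], and truncation along a dyadic subsequence as in Etemadi [7] and Hansmann, Kohler and Walk [9].

Let $J(i)$ be the index of the nearest neighbour of $\mathbf X_i$, either among the other points of $\mathbf X_1,\dots,\mathbf X_n$ (first case), or among $\mathbf X_1,\dots,\mathbf X_{i-1}$ (second case, in which sums start at $i=2$). The theorem follows once we prove, in both cases, that
$$\frac1n\sum_{i\le n}Y_iY_{J(i)}\to\mathbf E\{m(\mathbf X)^2\}\quad\text{a.s.} \tag{4}$$

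Let $N$ run through $1,2,4,\dots$. For distinct $i,j\le2N$, call $l$ a *blocker* of $(i,j)$ if $l\le N$, $l\ne i$ and $\|\mathbf X_l-\mathbf X_i\|<\|\mathbf X_j-\mathbf X_i\|$. The pair $(i,J(i))$ has no blocker if $N<n\le2N$ in the first case, or if $N<i\le 2N$ in the second.

Draw an arrow $i\to j$ if $(i,j)$ has at most one blocker. Let $M$ be the symmetric $2N\times2N$ matrix with $M_{ij}=1$ if $i=j$, $i\to j$ or $j\to i$, and $M_{ij}=0$ otherwise. Then $w_r(j)=\sum_l(M^r)_{jl}$ counts the walks of length $r$ from $j$.

**Lemma 1.** *We have $\mathbf E\{w_r(j)\mid Z_j\}\le C_r$, where $C_r$ depends only on $r$ and $\Gamma$.*

*Proof.* We may assume $N\ge2r+2$. There are at most $(r+1)^r(2N)^q$ sequences of $r$ steps from $j$ that visit exactly $q$ other indices. The steps that enter an index for the first time form a tree with $q$ edges. For $q\ge1$, fix such a tree and one of its $2^q$ orientations. Let $P$ be the maximum of $p(\mathbf X_i,\mathbf X_l)$ over its oriented edges $(i,l)$.

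Integrate out the leaves other than $j$ one at a time. For a leaf at the head of its edge use the uniformity of $p(\mathbf x,\mathbf X)$, and for a leaf at the tail use the definition of $\Gamma$. This gives $\mathbf P\{P\le t\mid Z_j\}\le(\Gamma t)^q$.

If all arrows of the tree are present, then a ball of probability $P$ contains at most one of the points with index at most $N$ outside the tree. There are at least $N/2$ such points. Given the points of the tree, this event has probability at most $2(1-P/2)^{N/2}\le 2e^{-NP/4}$. Finally,
$$\mathbf E\{e^{-NP/4}\mid Z_j\}\le\int_0^\infty\frac N4e^{-Nt/4}(\Gamma t)^q\,dt=q!\,(4\Gamma/N)^q .$$
Summation over the orientations, the sequences and $q\le r$ proves the lemma. □

**Lemma 2.** *There is $C'$, depending only on $\Gamma$, such that in both cases, for every integrable $g\ge0$,*
$$\limsup_n\frac1n\sum_{i\le n}g(Z_{J(i)})\le C'\,\mathbf E\{g(Z)\}\quad\text{a.s.}$$

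*Proof.* For given $N$ put $g_j=g(Z_j)\mathbf I_{\{g(Z_j)\le N\}}$ and $\mathbf g=(g_1,\dots,g_{2N})^T$. Let $U_N$ be the sum of $g_j$ over all pairs $(i,j)$ without a blocker. By Lemma 1, $\mathbf E\{U_N\}\le2NC_1\mathbf E\{g(Z)\}$.

Let $U_N^{(l)}$ be the same sum computed after deleting the $l$-th observation. A pair $(i,j)$ contributes to $U_N-U_N^{(l)}$ only if it has no blocker and contains $l$, or if $l$ is its only blocker. In the latter event $(i,l)$ has no blocker. In either event $M_{li}M_{ij}=1$, and so $|U_N-U_N^{(l)}|\le(M^2\mathbf g)_l$. The Efron–Stein inequality, $2g_jg_l\le g_j^2+g_l^2$ and Lemma 1 give
$$\mathbf{Var}(U_N)\le\sum_l\mathbf E\{(U_N-U_N^{(l)})^2\}\le\mathbf E\{\mathbf g^TM^4\mathbf g\}\le\sum_j\mathbf E\{g_j^2w_4(j)\}\le2NC_4\mathbf E\{g_1^2\}.$$
Since $g$ is integrable, both $\sum_N\mathbf E\{g_1^2\}/N$ and $\sum_NN\mathbf P\{g(Z)>N\}$ are finite, the sums being over dyadic $N$. By the Borel–Cantelli lemma, a.s.
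$$\limsup_N U_N/N\le2C_1\mathbf E\{g(Z)\},$$
and the truncation has no effect for large $N$. Without truncation, $\sum_{i\le n}g(Z_{J(i)})$ is at most $U_N$ with $N<n\le 2N$ in the first case, and at most $\sum_{N<n}U_N$ in the second. □

*Proof of (4).* Fix $\delta>0$. Truncating $Y$, and approximating the regression function of the truncated label in $L_2(\mu)$, we can write
$$Y=f(\mathbf X)+\varepsilon+\zeta. \tag{5}$$
Here $f$ is bounded and Lipschitz, $\varepsilon$ is a bounded function of $Z$ with $\mathbf E\{\varepsilon\mid\mathbf X\}=0$, and $\mathbf E\{\zeta^2\}\le\delta^2$. In particular $\|f-m\|_{L_2(\mu)}\le\delta$. Put $Y^0=f(\mathbf X)+\varepsilon$. By the Cauchy–Schwarz inequality, the strong law and Lemma 2,
$$\limsup_n\Big|\frac1n\sum_{i\le n}(Y_iY_{J(i)}-Y_i^0Y^0_{J(i)})\Big|\le\sqrt{C'}\,\delta\,\big(2\sqrt{\mathbf E\{Y^2\}}+\delta\big)\quad\text{a.s.}$$
Hence we need (4) only for the label $Y^0$.

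Let $\eta>0$, and take finitely many sets of diameter at most $\eta$ whose union has probability at least $1-\eta$. Each of them contains at most one $\mathbf X_i$, $i\le n$, with $\|\mathbf X_i-\mathbf X_{J(i)}\|>\eta$. Letting $\eta\to0$, we obtain from the strong law that
$$\frac1n\sum_{i\le n}f(\mathbf X_i)f(\mathbf X_{J(i)})\to\mathbf E\{f(\mathbf X)^2\}\quad\text{a.s.} \tag{6}$$

Since $w_1(j)^4\le w_8(j)$, we have $\mathbf P\{\max_jw_1(j)>\sqrt N\}\le2C_8/N$, which is summable over dyadic $N$. So, in both cases, the numbers $d_j=\#\{i\le n:J(i)=j\}$ satisfy $\max_jd_j=O(\sqrt n)$ a.s. As $\sum_jd_j\le n$, it follows that $\sum_{j\le n}(1+d_j)^2=O(n^{3/2})$ a.s.

Condition on all the features. Then $n^{-1}\sum_iY^0_iY^0_{J(i)}$ has the left-hand side of (6) as its mean, and changing $\varepsilon_j$ changes it by $O((1+d_j)/n)$. By the bounded differences inequality, a deviation larger than $\eta$ has conditional probability at most $2\exp(-c\eta^2\sqrt n)$, where $c>0$ may depend on the features but not on $n$. The Borel–Cantelli lemma and (6) give (4). □

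We shall also need Stone's inequality with constant $\Gamma$. Let $\mathbf X_{(l,n)}$ be the $l$-th nearest neighbour of $\mathbf X$ among $\mathbf X_1,\dots,\mathbf X_n$. For $1\le k\le n$ put $\psi(t)=\mathbf P\{\mathrm{Binom}(n-1,t)<k\}$. This function is nonincreasing and $\int_0^1\psi=k/n$, so $\int\psi(p(\mathbf x,\mathbf z))\mu(d\mathbf x)\le\Gamma k/n$. Therefore, for $g\ge0$,
$$\frac1k\sum_{l=1}^k\mathbf E\{g(\mathbf X_{(l,n)})\}=\frac nk\,\mathbf E\{g(\mathbf X_1)\psi(p(\mathbf X,\mathbf X_1))\}\le\Gamma\,\mathbf E\{g(\mathbf X)\}. \tag{7}$$

## 3 Gaussian Features

From now on $\mathbf X$ is Gaussian and non-constant. After a translation and a restriction to the support, we may assume that $\mathbf X$ is centred and that $\mathcal H$ has an orthonormal basis of eigenvectors $\mathbf e_i$ with $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. We use the coordinates defined by $\mathbf x=\sum_i\sqrt{\lambda_i}\,x_i\mathbf e_i$. Under $\mu$ they are independent standard normal. The letter $C$ denotes absolute constants.

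**Theorem 2.** *For every non-constant Gaussian $\mathbf X$, we have $\Gamma\le Ce^{6\kappa}$.*

*Proof.* We compare balls with exponentially tilted measures, a standard method for small ball probabilities (see Lifshits [10]). The comparison loses a factor that grows with the effective dimension. We recover this factor by a second local estimate, in which the centre of the ball is the variable.

For $\theta>0$ put $a_i=\theta\lambda_i/(1+\theta\lambda_i)$ and
$$\ell_\theta(\mathbf x,\mathbf z)=-\frac\theta2\|\mathbf x-\mathbf z\|^2+\frac12\sum_i\big(a_ix_i^2-\ln(1-a_i)\big).$$
Completing squares shows that $Q_{\theta,\mathbf x}(d\mathbf z)=e^{\ell_\theta(\mathbf x,\mathbf z)}\mu(d\mathbf z)$ is the probability measure under which the $z_i$ are independent $N(a_ix_i,1-a_i)$. Under it, $-\ell_\theta(\mathbf x,\cdot)$ is a constant plus
$$\frac12\sum_i\Big(\sqrt{a_i}\,\xi_i-\sqrt{a_i(1-a_i)}\,x_i\Big)^2, \tag{8}$$
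with independent standard normal $\xi_i$. The mean and the variance of $\ell_\theta(\mathbf x,\cdot)$ under $Q_{\theta,\mathbf x}$ are
$$H_\theta(\mathbf x)=\frac12\sum_i\big(a_i^2x_i^2-a_i-\ln(1-a_i)\big),\qquad V_\theta(\mathbf x)=\sum_i\Big(\frac{a_i^2}2+a_i^2(1-a_i)x_i^2\Big).$$
We also put
$$v_\theta=\frac12\sum_ia_i^2,\qquad\sigma_\theta=\sqrt{1+v_\theta},\qquad R_\theta(\mathbf x)=\sum_ia_i(1-a_i)x_i^2,\qquad \nu_\theta=\sum_ia_i(1-a_i).$$
For each $\mathbf x$, the function $\theta\mapsto H_\theta(\mathbf x)$ increases continuously from $0$ to $\infty$. Using $\partial a_i/\partial\ln\theta=a_i(1-a_i)$, we get
$$\frac{\partial H_\theta}{\partial\ln\theta}=V_\theta,\qquad \Big|\frac{\partial\ln V_\theta}{\partial\ln\theta}\Big|\le2,\qquad v_\theta=V_\theta(\mathbf 0)\le V_\theta\le v_\theta+a_1R_\theta. \tag{9}$$
Moreover $a_i(1-a_i)\le\min\{1/4,\theta\lambda_i,1/(\theta\lambda_i)\}$. Summing over the dyadic intervals gives
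$$\nu_\theta\le3\kappa. \tag{10}$$
The next two lemmas do not require $\kappa<\infty$.

**Lemma 3.** *Let $W=\frac12\sum_i(\alpha_i\xi_i+\beta_i)^2$, where $0<\alpha_i\le1$ and $\sum_i(\alpha_i^2+\beta_i^2)<\infty$. Put $s=\sqrt{1+\mathbf{Var}(W)}$.*

*(a) For every real $t$, $\mathbf E\{e^{W-t}\mathbf I_{\{W\le t\}}\}\le C/s$.*

*(b) For every $K>0$ there is $b_K$, depending only on $K$, such that $|t-\mathbf E\{W\}|\le Ks$ implies $\mathbf P\{|W-t|\le b_K\}\ge1/(2s)$.*

*Proof.* The variance of $W$ is $V=\sum_i(\alpha_i^4/2+\alpha_i^2\beta_i^2)$, and its third cumulant is $\sum_i(\alpha_i^6+3\alpha_i^4\beta_i^2)\le3V$. Noncentral chi-square laws are infinitely divisible. So, for each $k$, $W$ is distributed as a sum of $k$ independent copies of a nonnegative variable $W'$, and
$$\mathbf E|W'-\mathbf EW'|^3\le\mathbf E(W'-\mathbf EW')^3+2(\mathbf EW')^3\le3V/k+2(\mathbf EW/k)^3 .$$
Apply the Berry–Esseen theorem and let $k\to\infty$. The distribution function of $(W-\mathbf EW)/\sqrt V$ is then within $C_0/\sqrt V$ of the standard normal one, with $C_0$ absolute. Thus $W$ falls in any unit interval with probability at most $C/s$, and (a) follows by summation.

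For (b), let $\varphi$ be the standard normal density, and choose $b\ge1$ with $2b\varphi(2K+1)\ge2C_0+1$. If $V\ge b^2$, the normal approximation gives $\mathbf P\{|W-t|\le b\}\ge1/\sqrt V$. If $V<b^2$, then $s\le2b$, and Chebyshev's inequality gives $\mathbf P\{|W-t|\le2(K+2)b\}\ge3/4$. Take $b_K=2(K+2)b$. □

**Lemma 4.** *For each $K>0$ there are $c_K,C_K>0$, depending only on $K$, with the following property. If $s=\sqrt{1+V_\theta(\mathbf x)}$ and $|H_\theta(\mathbf x)-h|\le Ks$, then*
$$p(\mathbf x,\mathbf z)\le c_Ke^{-h}\quad\text{implies}\quad e^{-\ell_\theta(\mathbf x,\mathbf z)}\le C_K\,s\,e^{-h}.$$

*Proof.* Put $h'=h-\ln s$ and $b=b_{K+1}$. The set $B=\{\mathbf z:\ell_\theta(\mathbf x,\mathbf z)\ge h'-b\}$ is a ball centred at $\mathbf x$. By (8) and Lemma 3(b),
$$\mu(B)\ge e^{-h'-b}\,Q_{\theta,\mathbf x}\{|\ell_\theta(\mathbf x,\cdot)-h'|\le b\}\ge e^{-h-b}/2 .$$
If $\mathbf z\notin B$, then $p(\mathbf x,\mathbf z)\ge\mu(B)$. So $c_K=e^{-b}/3$ and $C_K=e^b$ will do. □

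For the rest of the proof assume $\kappa<\infty$, fix $\mathbf z\in\mathcal H$, and write
$$D_\theta(\mathbf x)=|H_\theta(\mathbf x)-H_\theta(\mathbf z)|+R_\theta(\mathbf x).$$

**Lemma 5.** *For all $\theta,t>0$,*
$$\int e^{\ell_\theta(\mathbf x,\mathbf z)+D_\theta(\mathbf x)/8}\mu(d\mathbf x)\le2e^{6\kappa} \tag{11}$$
*and*
$$\mu\{\mathbf x:e^{-\ell_\theta(\mathbf x,\mathbf z)}\le t\}\le Ce^{6\kappa}\,t/\sigma_\theta. \tag{12}$$

*Proof.* Consider one coordinate and drop its index. Its factor in $e^{\ell_\theta(\mathbf x,\mathbf z)}\mu(d\mathbf x)$ is $(2\pi(1-a))^{-1/2}e^{-q(x)/2}dx$, where
$$q=u^2+w^2,\qquad u=\sqrt{a/(1-a)}\,(x-z),\qquad w=\sqrt{1-a}\,x .$$
The coefficient of $x^2$ in $q$ is $(1-a(1-a))/(1-a)$.

To prove (11), use $e^{|y|}\le e^y+e^{-y}$. In the two resulting integrals, $q$ is replaced by
$$q_\pm=q\pm\tfrac18a^2(x^2-z^2)-\tfrac14a(1-a)x^2 .$$
We have $a^2|x^2-z^2|=|2a^{3/2}uw-a(1-a)u^2|\le2q$ and $a(1-a)x^2\le q$. So $q_\pm$ is a nonnegative quadratic polynomial in $x$. Its leading coefficient is at least $(1-2a(1-a))/(1-a)$. The integral over this coordinate is therefore at most
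$$(1-2a(1-a))^{-1/2}\le e^{2a(1-a)}.$$
Multiplying over the coordinates, and using Fatou's lemma and (10), we get (11).

The same computation with $q$ shows that $e^{\ell_\theta(\mathbf x,\mathbf z)}\mu(d\mathbf x)$ has total mass at most $e^{\nu_\theta}$. Normalize it to a probability measure. Then $x_1,\dots,x_k$ are independent normal variables with variances $(1-a_i)/(1-a_i+a_i^2)$, and they are independent of the other coordinates. The coefficient of $x_i^2$ in $-2\ell_\theta(\mathbf x,\mathbf z)$ is $a_i^2/(1-a_i)$. Given the other coordinates, $-\ell_\theta(\cdot,\mathbf z)$ is thus a constant plus a variable as in Lemma 3, with
$$\alpha_i^2=\frac{a_i^2}{1-a_i+a_i^2}\in[a_i^2,1],\qquad i\le k.$$
Apply Lemma 3(a) and let $k$ increase to $\dim\mathcal H$. The left-hand side of (12) is then at most $Ce^{\nu_\theta}t\,(1+\frac12\sum_ia_i^4)^{-1/2}$. Since $a_i^2-a_i^4\le2a_i(1-a_i)$, we have $\sigma_\theta^2\le(1+\nu_\theta)(1+\frac12\sum_ia_i^4)$. Now (12) follows from (10). □

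We can now bound $\Gamma$. Take $K=400$ in Lemma 4. For $h>1$ let $E=\{\mathbf x:p(\mathbf x,\mathbf z)\le c_Ke^{-h}\}$. We show that
$$\mu(E)\le Ce^{6\kappa}e^{-h}. \tag{13}$$
This is enough, because the values $t\ge c_K/e$ contribute at most $e/c_K$ to $\Gamma$.

Define $\theta_0$ by $H_{\theta_0}(\mathbf z)=h$, write $\sigma_0=\sigma_{\theta_0}$, and put
$$G=\{\mathbf x:|H_{\theta_0}(\mathbf x)-h|\le400\sigma_0,\ V_{\theta_0}(\mathbf x)\le400\sigma_0^2\}.$$
On $E\cap G$, Lemma 4 gives $e^{-\ell_{\theta_0}(\mathbf x,\mathbf z)}\le C\sigma_0e^{-h}$. By (12),
$$\mu(E\cap G)\le Ce^{6\kappa}e^{-h}. \tag{14}$$

Outside $G$ we let $\theta$ depend on $\mathbf x$. We claim that
$$\mathbf x\notin G\ \text{ and }\ |H_\theta(\mathbf x)-h|\le1\quad\text{imply}\quad\sigma_\theta\le15+D_\theta(\mathbf x). \tag{15}$$
Suppose that $|H_\theta(\mathbf x)-h|\le1$ and $\sigma:=\sigma_\theta>15+D_\theta(\mathbf x)$. Then $|H_\theta(\mathbf z)-h|\le\sigma+1$. For $|\ln(\tau/\theta)|\le1$, (9) gives
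$$V_\tau(\mathbf z)\ge e^{-2}(\sigma^2-1),\qquad V_\tau(\mathbf x)\le e^2(\sigma^2+\sigma)\le15\sigma^2 .$$
The first bound shows that $|\ln(\theta_0/\theta)|\le e^2/(\sigma-1)\le8/\sigma<1$, and hence $\sigma\le e\sigma_0$. The second then gives $|H_{\theta_0}(\mathbf x)-h|\le1+120\sigma\le400\sigma_0$ and $V_{\theta_0}(\mathbf x)\le400\sigma_0^2$. Thus $\mathbf x\in G$, which proves (15).

Put $\rho(\theta)=v_\theta+\theta\lambda_1\mathbf I_{\{\theta\lambda_1\le1\}}$. We have $a_1\le8\rho(\theta)$, because $v_\theta\ge1/8$ when $\theta\lambda_1>1$. By (9),
$$V_\theta(\mathbf x)\le8(1+D_\theta(\mathbf x))\rho(\theta).$$
Let $\mathbf x\in E\setminus G$ and $|H_\theta(\mathbf x)-h|\le1$. By (9) and (15), $\sqrt{1+V_\theta(\mathbf x)}\le16(1+D_\theta(\mathbf x))$, so Lemma 4 yields
$$1\le C(1+D_\theta(\mathbf x))\,e^{-h}e^{\ell_\theta(\mathbf x,\mathbf z)}.$$
Multiply the last two displayed inequalities, and use $(1+D)^2\le Ce^{D/16}$ and $|H_\theta(\mathbf z)-h|\le1+D_\theta(\mathbf x)$. We obtain
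$$V_\theta(\mathbf x)\le Ce^{-h}\rho(\theta)\,e^{-|H_\theta(\mathbf z)-h|/16}\,e^{\ell_\theta(\mathbf x,\mathbf z)+D_\theta(\mathbf x)/8}. \tag{16}$$
On the other hand, by (9), every $\mathbf x$ satisfies
$$\int_0^\infty\mathbf I_{\{|H_\theta(\mathbf x)-h|\le1\}}V_\theta(\mathbf x)\frac{d\theta}\theta=2 .$$
Integrate this identity over $E\setminus G$, and apply (16) and (11):
$$\mu(E\setminus G)\le Ce^{6\kappa}e^{-h}\int_0^\infty e^{-|H_\theta(\mathbf z)-h|/16}\rho(\theta)\frac{d\theta}\theta .$$
Since $v_\theta\le\partial H_\theta(\mathbf z)/\partial\ln\theta$, the last integral is at most $32+1$. Together with (14), this proves (13). □

## 4 Inconsistency

We now show that the condition $\kappa<\infty$ cannot be weakened.

**Theorem 3.** *Let $\mathbf X$ be Gaussian and non-constant.*

*(a) We have $\Gamma\ge c\,e^{\kappa/2000}$, with an absolute constant $c>0$.*

*(b) If $\kappa=\infty$, then for each $\eta\in(0,1)$ there is a closed set $F$ with $\mu(F)>1-\eta$ such that, for $Y=\mathbf I_{\{\mathbf X\in F\}}$, we have $L^*=0$ and*
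$$\limsup_n\tilde L_n=\limsup_n\bar L_n=\limsup_nL_n'=\mu(F)\quad\text{a.s.}$$

*(c) If $\kappa_j/\ln j\to\infty$ as $j\to\infty$, then $F$ can be chosen so that, in addition, all three estimates converge to $\mu(F)$ in probability.*

Brownian motion in $L_2[0,1]$ has $\lambda_i=((i-\frac12)\pi)^{-2}$, so $\kappa_j$ is of order $2^{j/2}$ and (c) applies. It also applies if $\lambda_i\sim c\,i^{-\alpha}$ with $\alpha>1$, and if $\lambda_i=\exp(-i^\beta)$ with $0<\beta<1$. Part (b) covers some spectra with arbitrarily fast decay.

*Proof.* We show that, on the coordinates which the sample is just beginning to resolve, a nearest neighbour has smaller variance than a typical point. Sets defined by an atypically small norm on a block of coordinates go back to Preiss [12]. The tendency of nearest neighbours to concentrate on few points in high dimension was studied by Newman, Rinott and Tversky [11].

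Put $\bar H(\theta)=\mathbf E\{H_\theta(\mathbf X)\}$ and $h_j=\bar H(2^j)$. The function $\bar H$ increases continuously from $0$ to $\infty$. If $2^j\le\theta\le2^{j+1}$, then the $\kappa_j$ indices with $2^{-j}<\lambda_i\le2^{1-j}$ satisfy
$$1/2<a_i\le4/5,\qquad a_i(1-a_i)\ge0.16 . \tag{17}$$
In particular $v_\theta\ge\kappa_j/8$, and by (9),
$$h_{j+1}-h_j\ge(\kappa_j/8)\ln2. \tag{18}$$
For $\kappa_j\ge2$, let $I$ consist of $\lfloor\kappa_j/2\rfloor$ of these indices, and define the open set
$$A_j=\Big\{\mathbf z:\sum_{i\in I}z_i^2<0.92\,|I|\Big\}.$$
The Chernoff bound $\mathbf P\{\chi^2_r\le(1-t)r\}\le e^{-rt^2/4}$ and $|I|\ge\kappa_j/3$ give
$$\mu(A_j)\le e^{-\kappa_j/2000}. \tag{19}$$

**Lemma 6.** *There is a sequence $\delta(r)\to0$, not depending on $\mu$, such that if $\kappa_j\ge2$, $1\le k\le n$ and $h_j\le\ln(n/k)\le h_{j+1}$, then*
$$\frac1k\sum_{l=1}^k\mathbf P\{\mathbf X_{(l,n)}\notin A_j\}\le\delta(\kappa_j).$$

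*Proof.* Choose $\theta\in[2^j,2^{j+1}]$ with $\bar H(\theta)=\ln(n/k)$, and write $\sigma=\sigma_\theta$. Draw $\mathbf x$ from $\mu$ and then $\mathbf z$ from $Q_{\theta,\mathbf x}$. The $z_i$ are then independent $N(0,1-a_i(1-a_i))$. For $i\in I$ these variances are at most $0.84$, so Chebyshev's inequality gives
$$\int Q_{\theta,\mathbf x}(A_j^c)\,\mu(d\mathbf x)\le C/\kappa_j. \tag{20}$$
At least $|I|$ of the indices in (17) lie outside $I$, and therefore $\frac12\sum_{i\notin I}a_i^2\ge v_\theta/4$. Under $Q_{\theta,\mathbf x}$, condition on the coordinates in $I$ and apply Lemma 3(a) to the remaining terms of (8). For every $t>0$ we get
$$\mu\{\mathbf z\notin A_j:e^{-\ell_\theta(\mathbf x,\mathbf z)}\le t\}\le C\,\frac t\sigma\,Q_{\theta,\mathbf x}(A_j^c). \tag{21}$$

Fix $K\ge2$. We have $\mathbf{Var}(H_\theta(\mathbf X))=\frac12\sum_ia_i^4\le\sigma^2$ and $\mathbf E\{1+V_\theta(\mathbf X)\}\le3\sigma^2$. Hence the set
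$$G_K=\{\mathbf x:|H_\theta(\mathbf x)-\bar H(\theta)|\le K\sigma,\ 1+V_\theta(\mathbf x)\le K^2\sigma^2\}$$
has probability at least $1-4/K^2$.

Define $h$ by $c_{2K}e^{-h}=Kk/n$. Then $|h-\bar H(\theta)|=|\ln(c_{2K}/K)|$. Since $\sigma^2\ge\kappa_j/8$, this is at most $K\sigma$ once $\kappa_j$ exceeds a bound depending only on $K$. For such $\kappa_j$ and $\mathbf x\in G_K$, Lemma 4 with $2K$ in place of $K$, followed by (21), gives
$$\mu\{\mathbf z\notin A_j:p(\mathbf x,\mathbf z)\le Kk/n\}\le C_K'\,\frac kn\,Q_{\theta,\mathbf x}(A_j^c), \tag{22}$$
where $C'_K$ depends only on $K$.

The number of $i\le n$ with $p(\mathbf x,\mathbf X_i)\le Kk/n$ is $\mathrm{Binom}(n,\min\{1,Kk/n\})$. By Chebyshev's inequality, it is smaller than $k$ with probability at most $4/K$. Otherwise these points include the $k$ nearest neighbours of $\mathbf x$. The expected number of these points outside $A_j$ is $n$ times the left-hand side of (22). By (20), the average in the lemma is therefore at most
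$$4/K^2+4/K+CC_K'/\kappa_j .$$
Let first $\kappa_j\to\infty$ and then $K\to\infty$. □

*Proof of (a).* If $\kappa_j$ exceeds an absolute constant, then $\delta(\kappa_j)\le1/2$, and by (18) there is an integer $n$ with $\ln n\in[h_j,h_{j+1}]$. Lemma 6 and (7), with $k=1$, give $1/2\le\Gamma\mu(A_j)$. Now use (19). The remaining values of $\kappa$ are covered by $\Gamma\ge1$.

*Proof of (b).* Choose $j_1<j_2<\dots$ with $\kappa_{j_r}\ge2$ and $\sum_re^{-\kappa_{j_r}/2000}<\eta$. Let $F$ be the complement of $\bigcup_rA_{j_r}$. By (19), $\mu(F)>1-\eta$. The label is a function of $\mathbf X$, so $L^*=0$.

Each of the three estimates is a difference of two terms. The first is built from the $Y_i^2$ and tends to $\mu(F)$ a.s. The second is nonnegative. With $\pi_n=\mathbf P\{\mathbf X_{(1,n)}\in F\}$, its expectation is at most $\pi_{n-1}$ for $\tilde L_n$, and at most $n^{-1}\sum_{i<n}\pi_i$ for $\bar L_n$ and $L_n'$.

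Take $n_r=\lfloor\exp(h_{j_r+1})\rfloor$. Lemma 6 gives $\pi_i\le\delta(\kappa_{j_r})$ for $\exp(h_{j_r})\le i\le n_r$, and (18) gives $\exp(h_{j_r})/n_r\to0$. Thus the second terms tend to $0$ in mean along $(n_r)$, and hence a.s. along a further subsequence. This proves (b).

*Proof of (c).* Now $\sum_{j\ge1}e^{-\kappa_j/2000}<\infty$, so in (b) we may use all $j\ge j_0$ for a large $j_0$. The intervals $[h_j,h_{j+1}]$, $j\ge j_0$, cover a half-line. By Lemma 6, $\pi_n\to0$, and the second terms tend to $0$ in mean along the whole sequence. □

Theorems 2 and 3(a) give (2). The constants $6$ and $1/2000$ have not been optimized. We finish by collecting the results and adding the regression estimate.

**Corollary 1.** *Let $\mathbf X$ be a non-constant Gaussian element of a separable Hilbert space. Let $m_n$ be the $k_n$-nearest neighbour regression estimate, where $k_n\le n$ is nondecreasing, $k_n\to\infty$ and $k_n/n\to0$. The following are equivalent:*

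*(i) $\kappa<\infty$;*

*(ii) $\Gamma<\infty$;*

*(iii) $\tilde L_n$, $\bar L_n$ and $L'_n$ converge to $L^*$ a.s. for every label with $\mathbf E\{Y^2\}<\infty$;*

*(iv) at least one of these estimates converges to $L^*$ in probability for every label $\mathbf I_{\{\mathbf X\in F\}}$ with $F$ closed;*

*(v) $\mathbf E\{(m_n(\mathbf X)-m(\mathbf X))^2\}\to0$ for every label with $\mathbf E\{Y^2\}<\infty$.*

*Proof.* Theorems 2 and 1 give (i)⇒(ii)⇒(iii), and (iii) implies (iv). If $\kappa=\infty$, the proof of Theorem 3(b) shows that all three estimates tend in probability to $\mu(F)\ne L^*$ along $(n_r)$. So (iv) implies (i).

Assume (ii), and split $m_n$ into three averages according to (5). The average of $f$ tends to $f(\mathbf X)$ in $L_2$, because $k_n/n\to0$ and the strong law imply $\mathbf X_{(k_n,n)}\to\mathbf X$ a.s. The average of $\varepsilon$ has second moment $O(1/k_n)$. By Jensen's inequality and (7), the average of $\zeta$ has second moment at most $\Gamma\delta^2$. Letting $\delta\to0$ gives (v).

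Finally, let $\kappa=\infty$ and take the label of Theorem 3(b). The sequence $\ln(n/k_n)$ starts at $0$, tends to infinity, and increases by at most $\ln2$ in each step. By (18) it visits $[h_{j_r},h_{j_r+1}]$ for all large $r$. Along these $n$, Lemma 6 gives $\mathbf E\{m_n(\mathbf X)\}\to0$, and hence $\mathbf E\{(m_n(\mathbf X)-m(\mathbf X))^2\}\to\mu(F)>0$. So (v) implies (i). □
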